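# Testing Halfspaces Is Nearly as Hard as Learning Them, Even with a Known Distribution and Arbitrary Real Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether unlabeled data and membership queries, used together, make halfspaces easier to test than to learn. Given a complete description of a distribution on $\mathbb R^d$, and the label of any requested point of $\mathbb R^d$, a tester must decide whether the labeling is a halfspace or far from every halfspace. Under the Gaussian distribution, a number of queries independent of $d$ suffices. We show that there are distributions for which $d/2^{O(\sqrt{\log d})}$ queries are necessary. The bound holds at a constant distance, for adaptive testers with two-sided error, and for a distribution that is uniform on $O(d)$ points. Since $O(d)$ labels always suffice, the worst-case query complexity is $d^{1-o(1)}$. Our proof places the evidence against linearity behind a sequence of sparse weight vectors, and turns any tester into a communication protocol for checking a moment of an unknown polynomial.

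## 1. Introduction

Deciding whether a model class fits a task, before paying for the labels needed to learn it, is a basic problem in learning theory. As an example, consider auditing a black-box classifier $f$ that acts on embedding vectors. The auditor holds a large unlabeled dataset and can submit any vector to the classifier, but pays for each call. She wishes to know whether $f$ is linear.

Formally, a *halfspace* is a function $h(u)=\mathbb 1\{\langle v,u\rangle\ge\vartheta\}$ on $\mathbb R^d$. For a distribution $\mathcal D$, let $\mathrm{dist}_{\mathcal D}(f)$ be the infimum of $P_{u\sim\mathcal D}(f(u)\ne h(u))$ over all halfspaces $h$. We consider the test

$$H_0:\ f\text{ is a halfspace}\qquad\text{versus}\qquad H_1:\ \mathrm{dist}_{\mathcal D}(f)\ge\varepsilon .$$

For constant $\varepsilon$, one can solve this problem with $O(d)$ labels, by fitting a halfspace to a random sample. When $\mathcal D$ is Gaussian, $\mathrm{poly}(1/\varepsilon)$ queries suffice (Matulef et al., 2010). When $\mathcal D$ is unknown and every draw from it is charged, the cost is $\tilde\Omega(d)$ (Chen & Patel, 2022).

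The auditor is in neither situation. Her distribution is arbitrary, but unlabeled data are free, so she may be assumed to know it. For unions of intervals, this knowledge makes the cost of testing independent of the number of intervals, under every distribution (Balcan et al., 2012). We therefore ask: *can halfspaces be tested with far fewer than $d$ queries under every known distribution on $\mathbb R^d$?*

### Preview of Our Method and Main Contributions

Our main contribution is a negative answer.

**Theorem 1.1.** *Let $\varepsilon_0=10^{-9}$. For every sufficiently large $d$ there is a distribution $\mathcal D$, uniform on a multiset of $O(d)$ points of $\mathbb R^d$, such that every $\varepsilon_0$-tester for halfspaces over $\mathcal D$ makes at least*

$$d\cdot 2^{-O(\sqrt{\log d})}$$

*queries. The tester may depend on $\mathcal D$, may query any points of $\mathbb R^d$ adaptively, and may have two-sided error.*

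We know of no earlier lower bound in this model that grows with $d$.

The difficulty is that real queries are very informative. Informally, binary search recovers ratios $\langle v,u\rangle/\langle v,u'\rangle$. A tester can then cross-check the label of a data point by writing it as a difference of two random points. A hard instance must defeat such checks without hiding the data.

Section 3 constructs such an instance. The labels encode a polynomial, and the distribution encodes a claim about its moments. An error in one designated moment puts the labels far from every halfspace. On top of the informative weight vector we place many sparse vectors of far larger magnitude, which we call *masks*. A query is answered by the first mask to which it is not orthogonal, and each mask depends on few values of the polynomial.

Section 4 shows that the masks confine the tester to reading a small part of the polynomial. A communication lower bound shows that this is too little to check the claim.

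## 2. Background and related work

### 2.1 Testing over a known distribution

A *$q$-query $\varepsilon$-tester over $\mathcal D$* is a randomized algorithm that evaluates $f:\mathbb R^d\to\{0,1\}$ at no more than $q$ adaptively chosen points. It accepts with probability at least $2/3$ under $H_0$, and at most $1/3$ under $H_1$. Running time and numerical precision are unrestricted. Since the tester knows $\mathcal D$, it can generate unlabeled examples for free, and labeled examples at one query each.

### 2.2 Related work

Sublinear testers are known for structured distributions. Matulef et al. (2010) treat the Gaussian and the uniform distribution on the cube. Balcan et al. (2012) introduce active testing, in which only points of an unlabeled pool may be labeled. For Gaussian halfspaces they prove an upper bound of $\tilde O(\sqrt d)$ labels and a lower bound of $\tilde\Omega(d^{1/3})$. Harms (2019) treats rotation-invariant distributions. Chen et al. (2026b) study testers that may abstain when the distribution is not Gaussian.

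The closest lower bounds concern unknown distributions. Glasner & Servedio (2009) proved a polynomial bound on the cube. For testers that use only samples, Blais et al. (2021) proved $\Omega(d/\log d)$, and Chen et al. (2026a) obtained the tight bound $\Theta(d/\varepsilon)$. Chen & Patel (2022) proved $\tilde\Omega(d)$ for testers that also make queries. All of these bounds charge the tester for its access to $\mathcal D$, whereas ours gives $\mathcal D$ away.

Several ingredients of our proof come from earlier work.

- Weights of widely separated magnitudes appear in the lower bounds of Glasner & Servedio and of Chen & Patel.
- Blais et al. (2012) introduced reductions from communication complexity to testing. Our rectangle estimate is the usual spectral one (Chor & Goldreich, 1988).
- The relation $z=Y\lambda$ below and the divisibility argument of Lemma 3.5 follow the pattern of Welch & Berlekamp (1986).
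- Grouping coordinates to amplify distance is due to Alon et al. (1992).
- Product codes that combine sparse checks with a multiplication property also appear in quantum coding (Golowich & Guruswami, 2025).

## 3. Our Method: Masking with Finite Differences

We first fix notation. Let $t$ be a sufficiently large integer, and set

$$\kappa=2^t,\quad k=128\kappa,\quad n=3k,\quad K=k+2\kappa-1,\quad \Lambda=n^{nt},\quad M=\Lambda^2 .$$

Logarithms are binary, so $\log M=O(t^22^t)$. Both the dimension and the query bound will equal $\kappa^t=2^{t^2}$ up to factors $2^{O(t)}$.

Let $\Gamma=[n]^t$, $\Gamma_0=[k]^t$ and $m=|\Gamma|$. A *line* is an axis-parallel line of $\Gamma$. Let $\mathcal P_r$ be the space of real polynomials in $X_1,\dots,X_t$ with degree less than $r$ in each variable. We also view polynomials as vectors in $\mathbb R^\Gamma$, with pointwise products.

A *difference* is a vector $\gamma\in\mathbb R^\Gamma$ with entries $(-1)^i\binom Ki$, $i=0,\dots,K$, on $K+1$ consecutive points of a line, and zeros elsewhere. There are at most $tm$ differences, and their supports cover $\Gamma$. We list them in a fixed order $\gamma_1,\gamma_2,\dots$.

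### 3.1 The Base Problem: Checking a Moment

Alice holds $y\in[M]^{\Gamma_0}$. Bob holds $c\in\{0,1\}^{\Gamma_0}$, extended by zero to $\Gamma$. Let $Y\in\mathcal P_k$ be the interpolant of $y$. The Lagrange polynomials for the nodes $1,\dots,k$ are $\binom{X-1}{i-1}\binom{k-X}{k-i}$. Hence $Y$ is integer-valued on $\Gamma$, and $|Y|\le M\Lambda$ there.

Let $\mathcal A=\{0,\dots,2\kappa-1\}^t$ and $R=|\mathcal A|=(2\kappa)^t$. Define the moments

$$\sigma_a(c,y)=\sum_{x\in\Gamma_0}c_x\,y_x\,x^a,\qquad a\in\mathcal A .$$

They lie in $I=\{0,\dots,M^2-1\}$.

A *claim* is a vector $\sigma\in I^{\mathcal A}$ known to both players. It is *true* if $\sigma=\sigma(c,y)$. It is a *near miss* if it differs from $\sigma(c,y)$ at $a^*=(\kappa-1,\dots,\kappa-1)$ and nowhere else.

**Proposition 3.1.** *Suppose that each claim is assigned a randomized protocol of at most $C$ bits, and that:*

1. *for at least half of the pairs $(c,y)$, the true claim is accepted with probability at least $0.6$;*
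2. *for every pair $(c,y)$, each near miss is accepted with probability at most $1/3$.*

*Then $C=\Omega\big((126\kappa)^t/\log M\big)$.*

The proof is in Appendix B.1. We next embed this problem in halfspace testing.

### 3.2 Groups and Encodings

The weight vector will contain parts $\lambda,z\in\mathbb R^\Gamma$. We want the labels to enforce $z_x=Y(x)\lambda_x$ at nearly all $x$, even if a constant fraction of them is ignored. To this end, we collect the grid points into groups and encode each group redundantly. Set $g=10\cdot384^t=10m/\kappa^t$.

**Lemma 3.2.** *There is an indexed family of $m$ groups $G\subset\Gamma$, each of size $g$, such that:*

1. *each group meets each line at most once;*
2. *each point lies in at most $12g$ groups;*
3. *each set of at least $\kappa^t$ points meets at least half of the groups.*

**Lemma 3.3.** *There are integers $2\le A,B,J\le2^{O(t)}$, a subspace $W\subset(\mathbb R^B)^A$, and a surjective linear map $(\mathrm{mass},\mathrm{dec}):W\to\mathbb R\times\mathbb R^{2g}$ with kernel $W_0$, for which the following holds. Every $p\in\mathbb Z^{2g}$ with $\|p\|_\infty<M^2$ has encodings $\mathrm{enc}_1(p),\dots,\mathrm{enc}_J(p)\in W$ such that:*

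1. *each encoding has mass $1$ and decodes to $p$, and the vectors $\mathrm{enc}_j(p)-\mathrm{enc}_1(p)$ span $W_0$;*
2. *each of the $A$ blocks of an encoding is a nonzero integer vector of $\ell_1$-norm at most $5$;*
3. *if more than $3A/4$ blocks of $\zeta\in W$ are multiples of the corresponding blocks of $\mathrm{enc}_j(p)$, then $\mathrm{dec}(\zeta)$ is a multiple of $p$.*

Both lemmas are proved in Appendix B.2.

Each group $G$ receives independent uniform *coins* $\rho_G\in\{1,2\}^G$ and $j_G\in[J]$. We index $\mathbb R^{2g}$ by $G\times\{1,2\}$ and put

$$p_G=\big(\rho_{G,x},\ \rho_{G,x}Y(x)\big)_{x\in G},\qquad w_G=\mathrm{enc}_{j_G}(p_G).$$

### 3.3 The Distribution

A weight vector has the form $v=(s,\lambda,z,\zeta)$. Here $s\in\mathbb R$, $\lambda,z\in\mathbb R^\Gamma$, and there is a part $\zeta^{G,x}\in(\mathbb R^B)^A$ for each group $G$ and each $x\in G$. The dimension is

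$$d_t=1+2m+mgAB=2^{t^2+O(t)}.$$

We identify a point $u\in\mathbb R^{d_t}$ with the functional $v\mapsto\langle u,v\rangle$, and write $u_0$ for the functional $v\mapsto s$.

Given $c$ and $\sigma$, consider the following homogeneous linear constraints.

- **(C1)** For all $x\in G$: $\zeta^{G,x}\in W$, $\ \mathrm{dec}(\zeta^{G,x})_{x,1}=\lambda_x$, and $\mathrm{dec}(\zeta^{G,x})_{x,2}=z_x$.
- **(C2)** For all $U\in\mathcal P_K$: $\langle\lambda-sc,U\rangle=0$.
- **(C3)** For all $a\in\mathcal A$: $\langle z,X^a\rangle-s\sigma_a=0$.

We express them by a finite list of functionals, using a basis of $W^\perp$, a linear extension of $\mathrm{dec}$, and a basis of $\mathcal P_K$.

The distribution $\mathcal D_{c,\sigma}$ gives probability $1/3$ to each of three kinds of points.

- A *constraint point* is the sum of the listed functionals with independent uniform signs.
- A *group point* is the functional $v\mapsto\sum_{x\in G}\pi_x\langle r,\zeta^{G,x}_i\rangle$. The group $G$, the block $i\in[A]$, and the vectors $\pi\in\{0,1\}^G$ and $r\in\{-5,\dots,5\}^B$ are chosen uniformly.
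- The *anchor* is the point $-\eta u_0$.

It remains to choose $\eta$. The first two kinds of points form a finite set. Hence there is $C_0\ge1$ such that, whenever $u_0$ lies in the span of a subset of them, it has a representation over that subset with coefficients of $\ell_1$-norm at most $C_0$. We take $0<\eta\le1/C_0$ such that $\pm\eta u_0$ lie outside this finite set.

Importantly, $\mathcal D_{c,\sigma}$ depends only on $c$ and $\sigma$, both of which Bob knows.

### 3.4 The Target Function and Its Validity

For $\mu\in\mathbb R^\Gamma$, let $v(\mu)$ be the weight vector with

$$s=0,\qquad\lambda=\mu,\qquad z=\mu Y,\qquad\zeta^{G,x}=\mu_x\,w_G/\rho_{G,x}.$$

The *masks* are the vectors $v(\gamma_j)$. The *witness* $v^*$ is $v(c)$ with its $s$-coordinate changed to $1$. The witness satisfies (C1) and (C2), and it satisfies (C3) exactly when the claim is true.

We now describe how a query $u=(u^s,u^\lambda,u^z,(u^{G,x}))$ acts on these vectors. Call a pair $(G,x)$ *regular* if $u^{G,x}\perp W_0$. In that case there are unique coefficients, depending on $u$ and on the pair, such that for all $w\in W$,

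$$\langle u^{G,x},w\rangle=\omega_0\,\mathrm{mass}(w)+\sum_{x'\in G}\big(\omega_{x'}\,\mathrm{dec}(w)_{x',1}+\omega'_{x'}\,\mathrm{dec}(w)_{x',2}\big).$$

For an irregular pair, set all these coefficients to zero. Define

$$\alpha_x=u^\lambda_x+\sum_{G\ni x}\omega_x,\qquad \beta_x=u^z_x+\sum_{G\ni x}\omega'_x,\qquad \xi_{G,x}=\frac{\langle u^{G,x},w_G\rangle}{\rho_{G,x}}-\omega_x-\omega'_xY(x),$$

where each term uses the coefficients of its own pair $(G,x)$. The vectors $\alpha$ and $\beta$ depend only on $u$, and

$$\langle u,v(\mu)\rangle=\sum_{x\in\Gamma}\mu_x\Big(\alpha_x+\beta_xY(x)+\sum_{G\ni x}\xi_{G,x}\Big).\tag{1}$$

A pair $(G,x)$ is *quiet* if it is regular, $\omega_0=0$, and

$$\omega_{x'}+\omega'_{x'}Y(x')=0\qquad\text{for all }x'\in G\setminus\{x\}.\tag{2}$$

Otherwise it is *noisy*. This distinction does not depend on the coins.

**Lemma 3.4.** *Fix $u$ and $y$. For a quiet pair, $\xi_{G,x}=0$. For a noisy pair, $\xi_{G,x}$ is a function of the coins of $G$ that takes each value with probability at most $1-1/J$.*

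Call a difference $\gamma$ *trivial* for $u$ if $\langle\gamma,\alpha+\beta U\rangle=0$ for all $U\in\mathcal P_k$. Let $S(u)$ be the union of the supports of the nontrivial differences. The next lemma says that if $S(u)$ is small, then $\beta$ acts as a polynomial whose moments the claim already lists.

**Lemma 3.5.** *If $|S(u)|<k^{t-1}$, there is a unique $P=\sum_aP_aX^a\in\mathcal P_{2\kappa}$ such that $\beta U=PU$ on $\Gamma$ for every $U\in\mathcal P_k$ that vanishes on $S(u)$.*

If $|S(u)|\ge k^{t-1}$, set $P=0$. Define

$$\mathrm{val}(u)=\langle u,v^*\rangle+\sum_{a\in\mathcal A}P_a\big(\sigma_a-\sigma_a(c,y)\big).\tag{3}$$

The second term replaces the true moments by the claimed ones.

The target function $f$ examines the sequence

$$\langle u,v(\gamma_1)\rangle,\ \langle u,v(\gamma_2)\rangle,\ \dots,\ \mathrm{val}(u).$$

We set $f(u)=0$ if the first nonzero entry is negative. Otherwise, including when all entries vanish, $f(u)=1$. Once $c,y,\sigma$ and the coins are fixed, $f$ is a fixed function on all of $\mathbb R^{d_t}$.

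**Proposition 3.6.** *The following hold for every value of the coins.*

1. *If the claim is true, then $f$ is a pointwise limit of halfspaces, and every tester accepts it with probability at least $2/3$.*
2. *If the claim is a near miss, then $\mathrm{dist}_{\mathcal D_{c,\sigma}}(f)\ge5\varepsilon_0$.*

**Corollary 3.7.** *For each $c$ and $\sigma$ there is a distribution $\mathcal D'_{c,\sigma}$, uniform on a multiset of $O(d_t)$ points, such that $\mathrm{dist}_{\mathcal D'_{c,\sigma}}(f)\ge\varepsilon_0$ for all coins and all $y$ for which $\sigma$ is a near miss.*

The results of this subsection are proved in Appendix B.3.

## 4. Query Complexity Analysis

Set

$$q=\Big\lfloor\frac{\kappa^t}{1201\,t\,n^2g^2J}\Big\rfloor=2^{t^2-O(t)},\qquad T=(16\kappa)^t .$$

Note that $T<k^{t-1}=(64\kappa)^t/128$. Assume, toward a contradiction, that every $\mathcal D'_{c,\sigma}$ has a $q$-query $\varepsilon_0$-tester.

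### 4.1 Simulating a Tester

Bob draws the coins of all groups and runs the tester for $\mathcal D'_{c,\sigma}$. He uses three operations.

- To *read* a point $x$, he sends $x$ and Alice returns $Y(x)$. No point is read twice.
- To *check* an affine equation in the values of $Y$ on a line, he reads the whole line and evaluates the equation.
- To *open* a group, he reads all lines that meet it and looks at its coins.

To answer a query $u$, Bob goes through the differences in order. The *round* for $\gamma$ has three steps.

1. For each $x\in\mathrm{supp}\,\gamma$ and each unopened $G\ni x$, he determines whether $(G,x)$ is noisy, and opens $G$ if it is. If the pair is irregular or $\omega_0\ne0$, no check is needed. Otherwise he checks the equations (2) one at a time until one fails, skipping those whose two coefficients are zero. The equation for $x'$ is checked on the line through $x'$ in the first direction.
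2. If $\gamma$ is nontrivial and its line is not fully read, he checks $\langle\gamma,\alpha+\beta Y\rangle=0$.
3. He computes $\langle u,v(\gamma)\rangle$. If it is nonzero, he answers the query according to its sign.

If all rounds give zero, he computes $\mathrm{val}(u)$ and answers accordingly. If more than $T$ points have been read in total at the end of some round, he *aborts* and rejects. Otherwise he announces the tester's decision.

**Proposition 4.1.** *Until he aborts, Bob can perform these computations, and his answers agree with $f$. The protocol uses $O(T\log M)$ bits.*

### 4.2 The Simulation Rarely Aborts

A single query may pass many masks, so the number of points read is not obviously small. However, passing a mask at a new location requires either an unlucky coin or a correctly predicted equation. The following lemma limits the second possibility.

**Lemma 4.2.** *Fix $N$ distinct lines. On each, fix an affine equation in the values on that line that is not satisfied by every member of $\mathcal P_k$. For uniform $y$, the probability that $Y$ satisfies all $N$ equations is at most $M^{-N/(t3^t)}$.*

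**Proposition 4.3.** *If $(c,y)$ is uniform and the claim is true, Bob aborts with probability at most $0.02$.*

Appendix B.4 contains the proofs of these three statements. With them, we can prove the main result.

**Proof of Theorem 1.1.** By Proposition 4.3 and Markov's inequality, at least half of the pairs $(c,y)$ have abort probability at most $0.04$ on the true claim. By Propositions 3.6 and 4.1, these pairs are accepted with probability at least $2/3-0.04>0.6$. By Corollary 3.7, every near miss is accepted with probability at most $1/3$, since aborting means rejecting.

Proposition 3.1 now gives

$$(126\kappa)^t=O(T\log^2M)=O\big(t^4(64\kappa)^t\big),$$

which is false for large $t$. Thus some $\mathcal D'_{c,\sigma}$ has no $q$-query tester.

Given $d$, take the largest $t$ with $d_t\le d$, and embed this distribution in a coordinate subspace of $\mathbb R^d$. A tester in $\mathbb R^d$ yields one in $\mathbb R^{d_t}$, by composing the input with the coordinate projection. Finally, $2^{t^2}\le d<d_{t+1}=2^{t^2+O(t)}$, so $q\ge d\,2^{-O(\sqrt{\log d})}$. ∎

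A tester that knows $\mathcal D$ can simulate any amount of unlabeled data. Together with Fact A.2, which gives the upper bound, this yields the following.

**Corollary 4.4.** *For each fixed $0<\varepsilon\le\varepsilon_0$, distribution-free testing of halfspaces with unlimited unlabeled data has label complexity $d^{1-o(1)}$. This holds whether labels may be requested only on the unlabeled pool or anywhere in $\mathbb R^d$.*

## 5. Conclusions and Future Work

We showed that full knowledge of the distribution, combined with unrestricted real queries, saves at most a subpolynomial factor over learning in the worst case. In particular, the dimension-free guarantee for the Gaussian does not extend to all known distributions.

Our result has three limitations. It leaves a factor $2^{O(\sqrt{\log d})}$ between the two bounds. The hard distribution is shown to exist but is not explicit. Finally, the hard halfspaces arise from a limit, so we give no lower bound on their margins. Natural next questions are whether $\Omega(d)$ queries are necessary, and whether the bound persists for every constant $\varepsilon<1/2$.

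## Impact Statement

This work is theoretical. Its lower bound concerns worst-case distributions and does not imply that typical classifiers are costly to audit.

## A. Background

We use four standard facts.

**Fact A.1 (Interpolation).** A member of $\mathcal P_r$ is determined by, and can take arbitrary values on, any product of $t$ sets of size $r$. A vector in $\mathbb R^\Gamma$ belongs to $\mathcal P_K$ if and only if it is orthogonal to all differences. Both statements follow from the univariate case, applied one variable at a time.

**Fact A.2 (Uniform convergence;** Shalev-Shwartz & Ben-David, 2014, Theorem 6.8**).** Fix $f$ and $\mathcal D$, and draw $O\big((d+\log(1/\delta))/\varepsilon^2\big)$ points from $\mathcal D$. With probability at least $1-\delta$, the empirical disagreement of every halfspace with $f$ is within $\varepsilon$ of its true disagreement.

**Fact A.3 (Gilbert–Varshamov).** For each $L$ there is a binary linear code of dimension $L$, length $6L$, and relative distance at least $1/4$.

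**Fact A.4 (Rectangles;** Kushilevitz & Nisan, 1997**).** The inputs accepted by a deterministic $C$-bit protocol, whose last bit is the decision, form a disjoint union of at most $2^C$ product sets.

## B. Proofs

### B.1 Proofs for Subsection 3.1

Put $\Delta=(k!)^t$. We first show that the coefficient at $a^*$ can be recovered with bounded integer weights, despite many erasures.

**Lemma B.1.** *Let $E\subset\Gamma_0$ satisfy $|E|<(k-2\kappa+1)^t$. There is an integer vector $\nu$, supported on $\Gamma_0\setminus E$, such that $\|\nu\|_1\le\Lambda$ and*

$$\sum_x\nu_x\theta(x)=\Delta\,\theta_{a^*}\qquad\text{for all }\theta=\textstyle\sum_a\theta_aX^a\in\mathcal P_{2\kappa}.$$

*Proof.* Consider one variable and any $2\kappa$ nodes in $[k]$. The coefficient of $X^{\kappa-1}$ in the Lagrange polynomial of node $i$ is a ratio of integers. Its numerator has absolute value at most $n^{2\kappa}$. Its denominator divides $(i-1)!(k-i)!$, and hence divides $k!$. Therefore, for polynomials of degree less than $2\kappa$, the coefficient of $X^{\kappa-1}$ multiplied by $k!$ is an integer combination of the values at the nodes. The weights have $\ell_1$-norm at most $2\kappa\cdot k!\cdot n^{2\kappa}\le n^n$.

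Now induct on the number $j$ of variables, with $k,\kappa,n$ fixed. For $j=0$ the set $E$ is empty and there is nothing to prove. If $|E|<(k-2\kappa+1)^j$, then at most $k-2\kappa$ slices $\{X_j=i\}$ contain $(k-2\kappa+1)^{j-1}$ or more points of $E$. Choose $2\kappa$ other slices, apply the induction hypothesis in each, and combine the results with the univariate weights. ∎

**Proof of Proposition 3.1.** Repeat each protocol $O(\log M)$ times and take the majority. The cost becomes $C'=O(C\log M)$. A near miss is now accepted with probability at most $M^{-3}$. For uniform $(c,y)$, the true claim is accepted with probability at least $0.45$.

Write $\mathbf e(z)=\exp(2\pi\mathrm iz)$. Let $\mathrm{acc}_\sigma$ indicate that the protocol for $\sigma$ accepts, and define

$$Z=\sum_{\sigma\in I^{\mathcal A}}\mathbb E\Big[\mathrm{acc}_\sigma\cdot\mathbb 1\{\sigma_a(c,y)=\sigma_a\ \ \forall a\ne a^*\}\cdot\mathbf e\Big(\frac{\sigma_{a^*}(c,y)-\sigma_{a^*}}{2\Delta}\Big)\Big].$$

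The expectation is over uniform $(c,y)$ and the randomness of the protocols. For each $(c,y)$, only the true claim and fewer than $M^2$ near misses contribute. Hence $|Z|\ge0.45-1/M\ge1/3$.

We next bound $|Z|$ from above. Fix $\sigma$, the protocol's randomness, and an accepted product set $\mathcal R$. Write the indicator as

$$\prod_{a\ne a^*}\int_0^1\mathbf e\big(\theta_a(\sigma_a(c,y)-\sigma_a)\big)\,d\theta_a .$$

The contribution of $\mathcal R$ is then at most, in absolute value, the supremum of

$$\Big|\mathbb E\Big[\mathbb 1_{\mathcal R}(c,y)\prod_{x\in\Gamma_0}\mathbf e\big(c_xy_x\theta(x)\big)\Big]\Big|\tag{4}$$

over $\theta\in\mathcal P_{2\kappa}$ with $\theta_{a^*}=1/(2\Delta)$.

Fix such a $\theta$. Let $\Phi_x$ be the $2\times M$ matrix with entries $\mathbf e(ij\theta(x))$, for $i\in\{0,1\}$ and $j\in[M]$. Its squared operator norm is $M(1+|\chi_x|)$, where $\chi_x=M^{-1}\sum_j\mathbf e(j\theta(x))$. Operator norms multiply under tensor products, so (4) is at most

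$$\prod_{x\in\Gamma_0}\frac{\|\Phi_x\|}{\sqrt{2M}}=\prod_{x\in\Gamma_0}\sqrt{\frac{1+|\chi_x|}2}.$$

Let $E$ be the set of $x\in\Gamma_0$ for which $\theta(x)$ is farther than $1/(4\Lambda)$ from every integer. Summing the geometric series gives $|\chi_x|\le2\Lambda/M\le1/2$ on $E$. Moreover, $|E|\ge(126\kappa)^t$. Otherwise, Lemma B.1 would place $\Delta\theta_{a^*}=1/2$ within $1/4$ of an integer.

Summing over claims and product sets, we obtain

$$1/3\le M^{2R}\,2^{C'}\,(3/4)^{(126\kappa)^t/2}.$$

Since $R\log M=O(t^2(4\kappa)^t)$, this gives $C'=\Omega((126\kappa)^t)$. ∎

### B.2 Proofs for Subsection 3.2

**Proof of Lemma 3.2.** Draw the groups independently. Each consists of $g$ independent uniform points, conditioned on no two lying on a common line. The conditioning event has probability at least $1-g^2tn/m\ge1/2$, and it gives property 1.

A fixed point lies in a given group with probability at most $2g/m$. By the Chernoff bound, property 2 fails with probability at most $m2^{-12g}$.

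A fixed set of at least $\kappa^t$ points is missed by a given group with probability at most $2e^{-10}$. A union bound over sets and subfamilies shows that property 3 fails with probability at most $4^m(2e^{-10})^{m/2}$. Both failure probabilities tend to zero. ∎

**Proof of Lemma 3.3.** Let $\ell=\lceil2\log M\rceil$, $L=2g\ell$, $A=6L$ and $B=2L+1$. Let $\Xi\in\{0,1\}^{A\times L}$ generate the code of Fact A.3. Any set of more than $3A/4$ rows of $\Xi$ has rank $L$ modulo $2$, and therefore also over $\mathbb R$.

Index the entries of a block by $-L,\dots,L$, with unit vectors $\delta_{-L},\dots,\delta_L$. The *mass* of a block is the sum of its entries. Its *moment* is the sum of its entries weighted by their indices.

Let $W$ consist of the vectors $w$ whose blocks all have the same mass, denoted $\mathrm{mass}(w)$, and whose vector of block moments equals $\Xi b$ for some $b\in\mathbb R^L$. This $b=b(w)$ is unique. Index it by $[2g]\times\{0,\dots,\ell-1\}$, and put

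$$\mathrm{dec}(w)_h=\sum_j2^jb_{h,j}.$$

Given $p$, let $b\in\{-1,0,1\}^L$ be its signed binary digits, and let $\mathrm{enc}_1(p)$ have blocks $\delta_{(\Xi b)_i}$. It has mass $1$ and decodes to $p$. Taking $p$ to be zero or a unit vector shows that $(\mathrm{mass},\mathrm{dec})$ is surjective.

Consider two families of vectors in $W_0$:

- vectors with one block equal to $\delta_{j-1}-2\delta_j+\delta_{j+1}$ and all other blocks zero;
- vectors with blocks $(\Xi b')_i(\delta_1-\delta_0)$, where $b'$ has entry $2$ at $(h,j)$, entry $-1$ at $(h,j+1)$, and zeros elsewhere.

These families span $W_0$. Indeed, for $w\in W_0$, the vector $b(w)$ is a combination of the vectors $b'$. After subtracting the corresponding vectors of the second family, every block has zero mass and zero moment. What remains lies in the span of the first family.

The other encodings of $p$ are obtained by adding one of these vectors to $\mathrm{enc}_1(p)$. Thus $J\le AB$ does not depend on $p$, and property 1 holds. Each block of an added vector has $\ell_1$-norm at most $4$ and mass zero, which gives property 2.

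For property 3, let $w$ be the encoding. Its blocks have mass $1$, so all the multiples in question equal $\mathrm{mass}(\zeta)$. Hence $\Xi\,b(\zeta-\mathrm{mass}(\zeta)w)$ vanishes on more than $3A/4$ rows. It follows that $b(\zeta)=\mathrm{mass}(\zeta)b(w)$, and so $\mathrm{dec}(\zeta)=\mathrm{mass}(\zeta)p$. ∎

### B.3 Proofs for Subsection 3.4

**Proof of Lemma 3.4.** Suppose the pair is irregular, and condition on $\rho_G$. By Lemma 3.3(1), two of the $J$ choices of $j_G$ give different values of $\xi_{G,x}$.

If the pair is regular, then

$$\xi_{G,x}=\frac1{\rho_{G,x}}\Big(\omega_0+\sum_{x'\in G\setminus\{x\}}\big(\omega_{x'}+\omega'_{x'}Y(x')\big)\rho_{G,x'}\Big).$$

This vanishes for a quiet pair. If (2) fails at $x'$, changing $\rho_{G,x'}$ changes the value. If (2) holds but $\omega_0\ne0$, changing $\rho_{G,x}$ changes the value. In both cases, no value has probability above $1/2\le1-1/J$. ∎

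**Proof of Lemma 3.5.** Let $\mathcal I\subset\mathcal P_k$ be the space of polynomials that vanish on $S(u)$. Then

$$\dim\mathcal I>(k-1)k^{t-1}.\tag{5}$$

For $U\in\mathcal I$, the vector $\beta U$ is orthogonal to every difference. For trivial differences this follows from the definition, applied to $U$ and to $0$. For the others, $U$ vanishes on the support. Hence $\beta U$ agrees on $\Gamma$ with some $\tilde U\in\mathcal P_K$.

Fix a nonzero $U_0\in\mathcal I$. The polynomial $\tilde UU_0-\tilde U_0U$ vanishes on $\Gamma$ and has degree less than $K+k\le n$ in each variable, so it is zero. Write $\tilde U_0/U_0=P/Q$ in lowest terms. Then $Q\tilde U=PU$, so $Q$ divides every $U\in\mathcal I$.

If $Q$ had positive degree in some $X_j$, every quotient $U/Q$ would have degree less than $k-1$ in $X_j$, contrary to (5). We may therefore take $Q=1$, so that $\tilde U=PU$.

By (5), for each $j$ some $U\in\mathcal I$ has degree exactly $k-1$ in $X_j$. Hence $P$ has degree at most $K-k=2\kappa-1$ in $X_j$. Finally, any admissible $P$ satisfies $PU_0=\tilde U_0$ as polynomials, so $P$ is unique. ∎

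**Proof of Proposition 3.6, part 1.** If the claim is true, then $\mathrm{val}(u)=\langle u,v^*\rangle$. Write $v_1,v_2,\dots$ for the masks followed by the witness, and let

$$h_i(u)=\mathbb 1\Big\{\sum_ji^{-j}\langle v_j,u\rangle\ge0\Big\}.$$

For each $u$, we have $h_i(u)=f(u)$ for all large $i$. Once the tester's randomness is fixed, its run on $f$ makes finitely many queries, and so coincides with its run on $h_i$ for all large $i$. The assertion follows by bounded convergence. ∎

**Proof of Proposition 3.6, part 2.** Define the *pins* to be all constraint points, together with the group points for which $\langle r,(w_G)_i\rangle=0$. The set of pins is symmetric under negation, and so is its probability mass.

*Step 1: $f$ equals $0$ at the anchor and $1$ on all pins.*

The anchor is orthogonal to all masks. It has $P=0$, so its value in (3) is $-\eta$.

A group point that is a pin is orthogonal to all masks and to $v^*$. Its vector $\beta$ is supported on one group $G$. If Lemma 3.5 applies, then $PU_0\in\mathcal P_K$ vanishes on $\Gamma\setminus G$, and so at $n-1\ge K$ or more points of each line. This forces $P=0$. If the lemma does not apply, $P=0$ by definition. Thus its value is $0$.

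For a constraint point, all pairs are quiet, and the functionals of (C1) contribute zero to $\alpha$ and $\beta$. We have $\alpha\in\mathcal P_K$ and $\beta=\sum_a\epsilon_aX^a$, where the $\epsilon_a$ are the signs given to (C3). Hence all differences are trivial, all masks give zero, and $P=\beta$. Since

$$\langle u,v^*\rangle=\sum_a\epsilon_a\big(\sigma_a(c,y)-\sigma_a\big),$$

the two terms of (3) cancel.

*Step 2: if $v$ has $s\ne0$, the pins not orthogonal to $v$ have mass above $10\varepsilon_0$.*

If $v$ violates a constraint, a random constraint point is non-orthogonal to $v$ with probability at least $1/2$. So assume that $v$ satisfies (C1)–(C3), and let

$$E=\{x\in\Gamma:z_x\ne Y(x)\lambda_x\}.$$

Suppose that $|E|<\kappa^t$. Then some nonzero member of $\mathcal P_\kappa$ vanishes on $E$. Choose a monomial $X^a$ that occurs in it, and multiply the polynomial by $X^{a^*-a}$. We obtain $V\in\mathcal P_{2\kappa}$ that vanishes on $E$ and has $V_{a^*}\ne0$. Since $YV\in\mathcal P_K$, constraints (C3) and (C2) give

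$$s\sum_aV_a\sigma_a=\langle z,V\rangle=\langle\lambda,YV\rangle=s\langle c,YV\rangle=s\sum_aV_a\sigma_a(c,y).$$

This is impossible for a near miss. Hence $|E|\ge\kappa^t$, and at least half of the groups meet $E$.

Fix such a group $G$ and a point $x\in G\cap E$. By (C1), $\mathrm{dec}(\zeta^{G,x})$ is not a multiple of $p_G$. By Lemma 3.3(3), for at least a quarter of the indices $i$, the block $\zeta'=\zeta^{G,x}_i$ is not a multiple of $w'=(w_G)_i$.

For such a block, choose $j\in\mathrm{supp}\,w'$ and $j'$ with $w'_j\zeta'_{j'}\ne w'_{j'}\zeta'_j$. The vector $r^*=w'_j\delta_{j'}-w'_{j'}\delta_j$ is orthogonal to $w'$ but not to $\zeta'$.

Condition on the entries of $r$ outside $\mathrm{supp}\,w'\cup\{j'\}$, a set of size at most $6$. On this set, each of the patterns $0$ and $r^*$ has probability at least $11^{-6}$. Both give $\langle r,w'\rangle=0$, and at least one gives $\langle r,\zeta'\rangle\ne0$. In that event, at least one of the two values of $\pi_x$ makes the group point non-orthogonal to $v$. The total mass is therefore at least

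$$\tfrac13\cdot\tfrac12\cdot\tfrac14\cdot11^{-6}\cdot\tfrac12>10^{-8}.$$

*Step 3: no halfspace is close to $f$.*

Suppose that $h(u)=\mathbb 1\{\langle v,u\rangle\ge\vartheta\}$ disagrees with $f$ on mass less than $5\varepsilon_0$. Let $\Pi$ be the set of pins $u$ with $h(u)=h(-u)=1$. The remaining pins have mass less than $10\varepsilon_0$. By Step 2, every vector orthogonal to $\Pi$ has $s$-coordinate zero, so $u_0\in\mathrm{span}\,\Pi$.

On $\Pi$ we have $|\langle v,u\rangle|\le-\vartheta$. In particular, $\vartheta\le0$. The choice of $C_0$ now gives $\eta\langle v,u_0\rangle\le\eta C_0|\vartheta|\le|\vartheta|$. Thus $h$ equals $1$ at the anchor, which has mass $1/3$. This contradicts the assumed error. ∎

**Proof of Corollary 3.7.** For fixed $c$ and $\sigma$, there are $M^{k^t}(2^gJ)^m=2^{O(d_t)}$ choices of $y$ and the coins. Apply Fact A.2 with accuracy $\varepsilon_0$ to each resulting function, and take a union bound. Some sample of size $O(d_t)$ preserves all the distances to within $\varepsilon_0$. ∎

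### B.4 Proofs for Section 4

**Proof of Proposition 4.1.** After step 1 of a round, every noisy pair $(G,x)$ with $x\in\mathrm{supp}\,\gamma$ has its group open. Bob therefore knows every term $\xi_{G,x}$ that occurs in (1) for $\mu=\gamma$.

If the line of $\gamma$ is fully read after step 2, he can evaluate (1). Otherwise $\gamma$ is trivial and no open group meets its line, so (1) equals zero.

Suppose that all rounds give zero and Bob has not aborted. Then he knows all the $\xi_{G,x}$ and has read all of $S(u)$. In particular, $|S(u)|\le T<k^{t-1}$, so Lemma 3.5 applies. By (1) and (3),

$$\mathrm{val}(u)=u^s+\langle c,\alpha\rangle+\sum_xc_x\sum_{G\ni x}\xi_{G,x}+\sum_aP_a\sigma_a+\langle c,(\beta-P)Y\rangle .$$

Bob knows the first four terms. The last is a known linear functional of $Y\in\mathcal P_k$ that vanishes whenever $Y$ vanishes on $S(u)$. It is therefore determined by the values he has read.

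A round reads $2^{O(t)}\le T$ points, so at most $2T$ points are read in total. Each costs $O(\log M)$ bits. ∎

**Proof of Lemma 4.2.** We may assume that each equation has a nonzero linear part on $\mathcal P_k$, since otherwise it never holds.

At least $N/t$ of the lines share a direction. Partition the other $t-1$ coordinates into $3^{t-1}$ boxes of side $k$. One box contains $N'\ge N/(t3^t)$ of these lines. By interpolation, the restrictions of a member of $\mathcal P_k$ to those $N'$ lines are arbitrary univariate polynomials of degree less than $k$.

The corresponding equations are therefore linearly independent. They determine $N'$ coordinates of $y$ from the others, and so hold with probability at most $M^{-N'}$. ∎

**Proof of Proposition 4.3.** We bound the number of opened groups, and then the number of checks.

*Opened groups.* Fix $c$, $y$ and the tester's randomness. Call a round *fresh* if, when it starts, there is a noisy pair $(G,x)$ with $x\in\mathrm{supp}\,\gamma$ and $G$ unopened.

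The run so far has used only the coins of open groups. Hence, given the past, the coins of the unopened groups are independent and uniform. Since $G$ meets the line of $\gamma$ only at $x$, its coins enter (1) only through the term $\gamma_x\xi_{G,x}$, and $\gamma_x\ne0$. By Lemma 3.4, a fresh round ends its query with conditional probability at least $1/J$.

There are at most $q$ queries, so the expected number of fresh rounds is at most $qJ$. Only fresh rounds open groups, and each opens at most $12gn$. Set $F=1200\,gnJq$. By Markov's inequality, more than $F$ groups are opened with probability at most $0.01$. The choice of $q$ ensures that

$$(F+q)\,gtn\le\kappa^t.\tag{6}$$

*Checks.* Call a check *new* if its line was not fully read beforehand. New checks concern distinct lines, and none of their equations holds on all of $\mathcal P_k$.

A failed check in step 1 opens a group. A check in step 2 occurs only when no open group meets the line, so its left-hand side equals $\langle u,v(\gamma)\rangle$. It thus fails exactly when the round ends the query. Consequently, a run that opens at most $F$ groups has at most $F+q$ failed checks.

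Now fix $c$, the coins, and the randomness of all testers, and let $y$ be uniform. The *record* of a run consists of:

- the claim $\sigma(c,y)$;
- the positions of the failed checks within the sequence of all step-1 checks;
- for each answered query, the answer and the index of the mask that decided it, if any.

By induction over the run, the record determines every query, every checked equation and its outcome, every opening, and the set of points read. It also determines when Bob aborts.

A run has at most $m^4$ checks, and $M\ge m^5$. By (6), the number of records of runs that open at most $F$ groups is at most

$$M^{2R}(m^4+1)^F(2tm+3)^q\le M^{2R+F+q}\le M^{3R}.$$

Let $N=4Rt3^t$. A record with at least $N$ successful new checks specifies $N$ equations on distinct lines that $Y$ must satisfy. By Lemma 4.2, that record occurs with probability at most $M^{-4R}$. Together, these records have probability at most $M^{-R}\le0.01$.

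*Conclusion.* Outside the two events just bounded, the number of points read is at most

$$n(N+F+q)+Fgtn\le1536\,t\,(12\kappa)^t+2\kappa^t<T .$$

In that case Bob does not abort. ∎
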